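# What Local Variance Components Determine in Nonparametric Mixed-Effects Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local polynomial mixed-effects model of order $p$ summarizes the random curves by the covariance matrix $D(t)$ of their first $p+1$ Taylor coefficients at time $t$. We ask what this matrix function determines when it is positive definite and known at every $t$, and neither stationarity nor finite rank is assumed. We show that the largest variance of a linear statistic compatible with $D$ equals its largest squared value over an explicit set of deterministic functions. We then obtain four results. (i) Under an explicit short-lag condition, the possible within-subject correlations fill the interval between those of two models of ranks $p$ and $p+1$, which alternate as upper and lower bounds. (ii) The interval of possible correlations is exponentially short at lags below an explicit horizon, whose constant is sharp. (iii) For $p=1$, with known mean and error variances, the exact finite-sample minimax predictor of an individual curve maximizes a local joint likelihood, with kernel and bandwidth given by the variance components. (iv) For smooth Gaussian curves followed over windows that shrink at suitable polynomial rates, the interval of possible correlations is exactly what the data can reveal.

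**Key Words:** Functional Snippets; Local Likelihood; Minimax Prediction; Nonparametric Mixed-Effects Model; Partial Identification; Variance Components.

## 1 Introduction

In a longitudinal study, the correlation among measurements on one subject is what allows that subject's response curve to be predicted from a few noisy visits. Local methods do not model this correlation over the whole study period. They describe it in a small window around each time point and then move the window along.

We consider the nonparametric mixed-effects model

$$y_i(t_{ij})=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\ldots,m,\quad j=1,\ldots,n_i. \tag{1.1}$$

Here $\eta$ is the population curve, and the $v_i$ are independent copies of a zero mean process $v$ with covariance function $\gamma$ and correlation function $\rho$. The errors are uncorrelated and independent of the $v_i$, with mean zero and variance $\sigma^2(t)$. Wu and Zhang (2002) and Park and Wu (2004) replace $v_i$ near $t$ by its Taylor polynomial of order $p$ and treat the coefficients as random effects. In their procedures $\gamma$ enters only through the covariance matrix $D(t)$ of these coefficients. Park and Wu give two ways of inserting kernel weights into the joint likelihood, select bandwidths by cross-validation, and leave the theory of the individual curve estimators open.

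This raises a question about the method itself. Suppose that the local fits were perfect, so that $D(t)$ were known at every $t$. What would we know about $\rho(s,t)$, and how should an individual curve then be predicted?

The closest statistical literature recovers $\gamma$ from its values on a region of positive width around the diagonal. Descary and Panaretos (2019), Delaigle et al. (2021), Lin, Wang and Zhong (2021), and Lin and Wang (2022) give structural conditions under which this is possible. Waghmare and Panaretos (2022) describe all completions from a finite union of diagonal squares. Waghmare and Panaretos (2023, Theorem 3.7) express the extreme values of a completion through an optimization over positive semidefinite matrices of all sizes. Müller and Yao (2010) use the joint covariance of a process and its derivative to describe its dynamics. These papers do not find the range of $\rho(s,t)$ given finitely many derivatives on the diagonal.

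Special cases of that problem are classical in other fields. For a stationary process $D$ is a matrix of spectral moments, and Gaussian quadrature gives bounds on $\rho$ (Platz and Gordon, 1973; see also Andrews, 2007). Without stationarity, the case $p=1$ is the triangle inequality on a sphere, known in physics as the bound of Mandelstam and Tamm (1945). The upper bound for $p=2$ is a spherical form of the bow lemma of Schur (1921) and Schmidt (1925). A discrete relative in any dimension is the theorem of Borcea and Streinu (2008) on the extreme reach of hinged chains.

In this article we treat every order $p$ without stationarity. The main device is that any function lying inside the ellipsoids defined by $D(t)$ can be built into a random curve with local covariance exactly $D$. This turns questions about an unknown covariance into questions about one deterministic function. To our knowledge, the resulting reduction, the sharp bounds for general $p$, the horizon, the exact local likelihood form of the minimax predictor, and the short-window limit are new.

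Section 2 gives the reduction. Section 3 treats the within-subject correlation and Section 4 the prediction of individual curves. Section 5 connects the bounds with data, Section 6 gives an example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Local Variance Components

### 2.1 Admissible Matrices

Let $\mathcal T$ be a compact interval and $p\ge1$. Vectors and matrices are indexed from $0$, and $J\phi=(\phi,\phi',\ldots,\phi^{(p)}/p!)^T$. Let $\mathcal V(D)$ be the class of zero mean processes on $\mathcal T$ that are $p$ times continuously differentiable in mean square and satisfy

$$E[Jv(t)\,Jv(t)^T]=D(t)\quad\text{for all }t\in\mathcal T.$$

We use the following assumptions.

**a.** $D(t)$ is continuous, symmetric and positive definite.

**b.** For $0\le j,k\le p-1$, the entry $D_{jk}$ is continuously differentiable and $D_{jk}'=(j+1)D_{j+1,k}+(k+1)D_{j,k+1}$.

Write $D=CC^T$, with $C$ lower triangular with positive diagonal, and put

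$$\delta=D_{00}^{1/2},\qquad \kappa_k=k\,C_{kk}/C_{k-1,k-1},\quad k=1,\ldots,p. \tag{2.1}$$

Thus $\kappa_k$ is the ratio of the residual standard deviations of $v^{(k)}$ and $v^{(k-1)}$, each regressed on its lower derivatives. Let $A(t)$ be the $(p+1)\times(p+1)$ matrix with $A_{k-1,k}=\kappa_k=-A_{k,k-1}$ and zeros elsewhere. Define the orthogonal matrices $\Phi(t,s)$ and the function $\rho_p$ by

$$\partial_t\Phi(t,s)=A(t)\Phi(t,s),\qquad \Phi(s,s)=I,\qquad \rho_p(s,t)=\Phi_{00}(t,s). \tag{2.2}$$

The leading blocks of $D$ define $\rho_1,\ldots,\rho_{p-1}$ in the same way, and $\rho_0\equiv1$.

**Theorem 2.1** *Under assumption **a**, the class $\mathcal V(D)$ is nonempty if and only if **b** holds. In that case it contains a Gaussian process of rank at most $p+1$ with correlation function $\rho_p$.*

This is the classical Frenet construction of a curve from its curvatures. It shows that the matrices $D(t)$ at different times are tied together. For example, if $p=1$ and $D(t)$ is diagonal at all times, then $\gamma(t,t)$ must be constant.

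### 2.2 Reduction to Deterministic Curves

Define

$$\mathcal F(D)=\{\phi\in C^p(\mathcal T):\ J\phi(u)^TD(u)^{-1}J\phi(u)\le1\text{ for all }u\in\mathcal T\}.$$

**Theorem 2.2** *Under assumptions **a** and **b**, every finite linear combination $\ell(\phi)=\sum_jc_j\phi(t_j)$ satisfies*

$$\sup_{v\in\mathcal V(D)}Var[\ell(v)]=\sup_{\phi\in\mathcal F(D)}\ell(\phi)^2. \tag{2.3}$$

For $s<t$, let $\mathcal I_p(s,t)$ be the closure of the set of values of $\rho(s,t)$ over $\mathcal V(D)$. This is an interval, because $\sqrt\lambda\,v+\sqrt{1-\lambda}\,\tilde v$ belongs to $\mathcal V(D)$ when $v$ and $\tilde v$ are independent members. By (2.3),

$$\mathcal I_p(s,t)=\Big[1-\frac{V_-}2,\ \frac{V_+}2-1\Big],\qquad V_\pm=\sup_{\phi\in\mathcal F(D)}\Big\{\frac{\phi(t)}{\delta(t)}\pm\frac{\phi(s)}{\delta(s)}\Big\}^2. \tag{2.4}$$

## 3 Within-Subject Correlation

### 3.1 Alternating Bounds

Fix $s<t$. For $u,u'\in[s,t]$ define

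$$f(u)=\Phi_{p0}(u,s),\qquad g(u)=\Phi_{p0}(u,t),\qquad G(u,u')=-f(u\wedge u')\,g(u\vee u').$$

**Theorem 3.1** *Under assumptions **a** and **b**, the following hold.*

*(i) The number $\rho_p(s,t)$ is the lower endpoint of $\mathcal I_p(s,t)$ if and only if the kernel $G$ is positive semidefinite. It is the upper endpoint if and only if $G$ is negative semidefinite.*

*(ii) We always have $\rho_{p-1}(s,t)\in\mathcal I_p(s,t)$.*

*(iii) If $\int_s^t\kappa_k(u)\,du\le\pi/2$ for $k=1,\ldots,p$, then*

$$\mathcal I_p(s,t)=\begin{cases}[\rho_p(s,t),\ \rho_{p-1}(s,t)],&p\text{ odd},\\ [\rho_{p-1}(s,t),\ \rho_p(s,t)],&p\text{ even}.\end{cases}$$

Under the condition in (iii), the successive local models bracket the true correlation:

$$\rho_1\le\rho_3\le\cdots\le\rho\le\cdots\le\rho_2\le\rho_0 .$$

The condition concerns each $\kappa_k$ separately, with a constant that does not depend on $p$. If $D$ is constant, both bounds are stationary correlation functions, so assuming stationarity gains nothing at these lags.

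A convenient way to check (i) is that $f(u\wedge u')g(u\vee u')$ is positive semidefinite whenever $f$ and $g$ are positive on $(s,t)$ and $f/g$ is nondecreasing. This monotonicity is the continuous counterpart of the ordering of hinges in Borcea and Streinu (2008).

For $p=1$, put $\theta(s,t)=\int_s^t\kappa_1$, where $\kappa_1=(\det D)^{1/2}/D_{00}$. Then $-f(u)=\sin\theta(s,u)$ and $g(u)=\sin\theta(u,t)$, and

$$\mathcal I_1(s,t)=[\cos\min\{\theta(s,t),\pi\},\ 1]. \tag{3.1}$$

For $\theta(s,t)\le\pi$ this follows from (i) and (ii). For larger angles, take $\phi(u)=\delta(u)\cos\{\pi\theta(s,u)/\theta(s,t)\}$ in (2.4).

### 3.2 The Horizon

We next ask how far the information in $D$ reaches. Put

$$L=t-s,\qquad \bar\kappa_k=\max_{[s,t]}\kappa_k,\qquad \kappa_*=\min_{k\le p}\bar\kappa_k,\qquad H_p=\sum_{k=1}^p\frac1{\bar\kappa_k},$$

and let $|\mathcal I_p|$ denote the length of $\mathcal I_p(s,t)$.

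**Theorem 3.2** *Under assumptions **a** and **b**, the following hold.*

*(i) $|\mathcal I_p|\le 2L/H_p$.*

*(ii) If $0<\epsilon<1$ and $L\le(1-\epsilon)H_p$, then $|\mathcal I_p|\le c_\epsilon\exp(-\epsilon^{3/2}\kappa_*H_p)$, where $c_\epsilon$ depends only on $\epsilon$.*

*(iii) Let $D$ come from $\gamma(s,t)=\exp\{-(t-s)^2/2\}$. Then $\kappa_k=\sqrt k$ and $H_p\sim2\sqrt p$. Fix $\epsilon\in(0,1)$ and let $p\to\infty$, with $L$ and $\mathcal T$ allowed to depend on $p$. If $L\le(2-\epsilon)\sqrt p$, then $|\mathcal I_p|\to0$. If $L\ge(2+\epsilon)\sqrt p$, then $\mathcal I_p(s,t)\to[-1,1]$.*

Thus the horizon $H_p$ cannot be enlarged by any constant factor. In the example, knowledge of the correlation passes abruptly from almost complete to almost none.

Part (i) also gives a uniqueness criterion. Suppose that $v$ is infinitely differentiable in mean square, that its local covariances of all orders are positive definite, and that $\sum_k1/\max_{\mathcal T}\kappa_k=\infty$. A covariance function that agrees with $\gamma$ near the diagonal has the same local covariances, so it equals $\gamma$ everywhere. For stationary processes this is Carleman's criterion for Jacobi matrices (Akhiezer, 1965). Here neither covariance need be stationary or analytic.

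## 4 Kernel and Bandwidth for Individual Curves

Consider one subject with visits at arbitrary times $t_1,\ldots,t_n\in\mathcal T$. Suppose that $\eta$, $D$ and $\sigma_j^2=\sigma^2(t_j)>0$ are known, and put $r_j=y(t_j)-\eta(t_j)$. Define

$$\mathcal R(t)=\inf_{\hat v}\ \sup\ E\{\hat v-v(t)\}^2.$$

The infimum is over all measurable functions of $r_1,\ldots,r_n$. The supremum is over $v\in\mathcal V(D)$ and all error distributions allowed in (1.1).

**Theorem 4.1** *Under assumptions **a** and **b**, the following hold.*

*(i) The minimax risk is attained by a linear predictor and equals*

$$\mathcal R(t)=\sup_{\phi\in\mathcal F(D)}\frac{\phi(t)^2}{1+\sum_j\phi(t_j)^2/\sigma_j^2}. \tag{4.1}$$

*(ii) Let $p=1$. Put $\theta_j=|\theta(t,t_j)|$ and $z_j=\delta(t_j)\cos\theta_j/\delta(t)$. Put $K_j=(1-q\tan\theta_j)_+$ if $\theta_j<\pi/2$ and $K_j=0$ otherwise, where $q\ge0$ is the unique solution of*

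$$q=\sum_j\frac{\delta^2(t_j)}{\sigma_j^2}K_j\sin\theta_j\cos\theta_j. \tag{4.2}$$

*Then the minimax risk and a minimax predictor are*

$$\mathcal R(t)=\Big[\sum_j\frac{K_jz_j^2}{\sigma_j^2}+\frac1{\delta^2(t)}\Big]^{-1},\qquad \hat v(t)=\mathcal R(t)\sum_j\frac{K_jz_jr_j}{\sigma_j^2}. \tag{4.3}$$

The predictor (4.3) is the maximizer over $b$ of

$$-\frac12\Big\{\sum_jK_j\frac{(r_j-z_jb)^2}{\sigma_j^2}+\frac{b^2}{\delta^2(t)}\Big\}. \tag{4.4}$$

This has the form of the first local joint likelihood of Park and Wu (2004, equation (2.13)), in which the kernel multiplies the residuals but not the random-effect term. The theorem fixes the remaining choices. There is a single random effect, with regressor $z_j$. The kernel is triangular in $\tan\theta_j$ and has height one at the origin. The bandwidth $1/q$ comes from (4.2), without cross-validation. With these choices, the inverse curvature of (4.4) is the exact worst-case mean squared error for every design.

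Once Theorem 2.2 is available, part (i) follows from the argument of the hardest one-dimensional subproblem (Donoho, 1994). Triangular weights are familiar from minimax regression (Sacks and Ylvisaker, 1978). What is added here is the passage from covariances to functions, and the exact solution (4.2)–(4.4).

The result is stable under errors in the variance components. By (2.3), the maximum risk of a linear predictor is monotone and homogeneous of degree one in $(D,\sigma^2)$. Hence using admissible values that are within a factor $c$ of the true ones, in the positive semidefinite order, raises the maximum risk to at most $c^2\mathcal R(t)$.

## 5 Large Sample Theory

We now show that $D$ is precisely the information available when follow-up is short. We add two assumptions.

**c.** $\mathcal T=[0,2]$, the $n_i\ge2$ are uniformly bounded, and all visits of subject $i$ lie in $[U_i,U_i+\Delta]$. Two of them are $t_{i1}=U_i$ and $t_{i2}=U_i+\Delta W_i$, where the $(U_i,W_i)$ are iid uniform on $[0,1]^2$. The design is independent of the curves and errors, and $\Delta=m^{-\alpha}$ with $1/(4p+4)<\alpha<1/(4p)$.

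**d.** The curves and errors are Gaussian, $\eta$ and $\gamma$ are infinitely differentiable, $\sigma^2(\cdot)$ is continuous and positive, and $D$ is positive definite. All these functions are unknown.

**Theorem 5.1** *Assume **c**, fix $0<s<t<1$, and let $m\to\infty$.*

*(i) There are data-based intervals $\hat{\mathcal I}_m$ such that, under every model satisfying **d**, $P\{\mathcal I_p(s,t)\subset\hat{\mathcal I}_m\}\to1$ and the endpoints of $\hat{\mathcal I}_m$ converge in probability to those of $\mathcal I_p(s,t)$.*

*(ii) Let $\tilde{\mathcal I}_m$ be any intervals with $\liminf P\{\rho(s,t)\in\tilde{\mathcal I}_m\}\ge1-\beta$ under every model satisfying **d**. Then, under every such model, $\liminf P\{x\in\tilde{\mathcal I}_m\}\ge1-\beta$ for each $x$ in the interior of $\mathcal I_p(s,t)$.*

Confidence intervals therefore cannot shrink to a point unless $\mathcal I_p$ is a point. What can be learned improves in steps as $\alpha$ falls through $1/8,1/12,1/16,\ldots$. At short lags, Theorem 3.1 shows that each step moves one endpoint and leaves the other fixed.

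## 6 An Example

The simulation model of Park and Wu (2004) has $\gamma(s,t)=\sigma_0^2+\cos2\pi(t-s)$, with $\sigma_0=1.3$ or $3$. Put $\nu=1/(1+\sigma_0^2)$. Then $\kappa_1=2\pi\sqrt\nu$ and $\kappa_2=2\pi\sqrt{1-\nu}$, and (2.2) gives

$$\rho_1=\cos(2\pi\sqrt\nu L),\qquad \rho_2=1-\nu+\nu\cos2\pi L=\rho .$$

For $p=2$, the functions $f$ and $g$ are positive multiples of $\sin^2\pi(u-s)$ and $\sin^2\pi(t-u)$, whose ratio increases when $L<1$. By Theorem 3.1(i), this model has the largest correlation of any process with its local quadratic variance components, at every lag $L<1$. By (3.1) and Theorem 3.1(ii), the lower endpoint is $\rho_1$ when $2\sqrt\nu L\le1$. Table 1 gives some values.

Table 1: *The interval $\mathcal I_2(s,s+L)$.*

| $L$ | $\sigma_0=1.3$ | $\sigma_0=3$ |
|---|---|---|
| 0.1 | [0.928, 0.929] | [0.980, 0.981] |
| 0.2 | [0.721, 0.743] | [0.922, 0.931] |
| 0.3 | [0.409, 0.513] | [0.828, 0.869] |
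| 0.5 | [−0.338, 0.257] | [0.546, 0.800] |

## 7 Concluding Remarks

Local variance components bracket the within-subject correlation, and they nearly determine it up to a computable horizon. When only the local linear components are known, kernel weighting of the likelihood is an exact solution of the prediction problem.

Some limits should be noted. We assumed that $D$ is positive definite. The constant $\pi/2$ in Theorem 3.1(iii) is sufficient but not always necessary, as (3.1) shows. For $p\ge2$ we have the variational formula (4.1) but no closed form for the predictor. Finally, Theorem 5.1 uses a moment estimator of $D$, and we make no claim about the consistency of local EM iterations.

## Appendix

We write $\langle X,Y\rangle=E[XY]$, use $|\cdot|$ for the Euclidean norm, and set $\kappa_0=0$.

**Lemma A.1** *Assume **a** and **b**, and consider functions with values in a Hilbert space. The map $\phi\mapsto w=C^{-1}J\phi$ is a bijection from the $C^p$ functions onto the continuous $w=(w_0,\ldots,w_p)^T$ satisfying*

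$$w_k'=\kappa_{k+1}w_{k+1}-\kappa_kw_{k-1},\qquad 0\le k\le p-1. \tag{A.1}$$

*Its inverse is $\phi=\delta w_0$.*

**Proof** Let $P=[I_p,0]$, and let $S$ be the $p\times(p+1)$ matrix whose only nonzero entries are $S_{k,k+1}=k+1$. Then $(PJ\phi)'=SJ\phi$, and **b** reads $(PDP^T)'=SDP^T+PDS^T$. Let $M$ be the inverse of the leading $p\times p$ block of $C$. It is $C^1$, and $MPC=P$. Hence $Pw=MPJ\phi$ and

$$(Pw)'=Bw,\qquad B=(M'P+MS)C.$$

By triangularity, $B_{kj}=0$ for $j>k+1$ and $B_{k,k+1}=\kappa_{k+1}$. Differentiating $MPDP^TM^T=I$ and using $DP^TM^T=CP^T$ gives $BP^T+PB^T=0$. So the leading square block of $B$ is skew-symmetric. Thus $B=PA$, which is (A.1).

Conversely, let $(Pw)'=Bw$ and put $z=Cw$. Then $Pz=M^{-1}Pw$ is $C^1$, and differentiating $MPz=Pw$ gives $(Pz)'=Sz$. This says that $z=Jz_0$. ∎

We call $e=C^{-1}Jv$ the *frame* of a process $v$. By the lemma, $v\in\mathcal V(D)$ exactly when $e_0(u),\ldots,e_p(u)$ are centred and orthonormal for every $u$, and then $\rho(s,t)=\langle e_0(s),e_0(t)\rangle$. Likewise, $\phi\in\mathcal F(D)$ exactly when $|w|\le1$.

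**Proof of Theorem 2.1** Necessity of **b** is the product rule. For sufficiency, fix $u_0$ and let $e(u)=\Phi(u,u_0)Z$ with $Z\sim N(0,I)$. This vector is orthonormal and satisfies (A.1). So $\delta e_0\in\mathcal V(D)$, and its correlation function is $\Phi_{00}(t,s)$. ∎

**Proof of Theorem 2.2** Let $v\in\mathcal V(D)$ with $Var[\ell(v)]>0$. Standardize $\ell(v)$ to $Z$ and put $\phi(u)=\langle v(u),Z\rangle$. Then $w_k=\langle e_k,Z\rangle$, so $|w|\le1$ by Bessel's inequality. Also $\ell(\phi)^2=Var[\ell(v)]$. This proves one inequality.

For the other, after multiplying $\phi\in\mathcal F(D)$ by a constant just below one, we may assume that $|w|<1$. The matrix

$$\tilde D=D-J\phi\,J\phi^T=C(I-ww^T)C^T$$

satisfies **a**. It satisfies **b** because that condition is linear and holds for $J\phi\,J\phi^T$. Let $v_0\in\mathcal V(\tilde D)$ be the Gaussian process of Theorem 2.1, and let $Z$ be an independent standard normal variable. Then

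$$v=v_0+Z\phi\in\mathcal V(D),\qquad Var[\ell(v)]\ge\ell(\phi)^2. \tag{A.2}$$

This proves the theorem. ∎

We record two refinements of (A.2).

*(R1) The supremum is unchanged if the frame of $v$ is required to be $C^1$.* Replace $w_p$ by a uniformly close polynomial and solve (A.1) again from the same initial values. This changes $w$ by a uniformly small amount, so we may assume that $w\in C^1$ and $|w|<1$. The Cholesky factor $\Lambda$ of $I-ww^T$ is then $C^1$, and $C\Lambda$ is the Cholesky factor of $\tilde D$. The frame $e^0$ of $v_0$ relative to $\tilde D$ is $C^1$ by construction. The frame of $v$ is $\Lambda e^0+Zw$, which is $C^1$.

*(R2) If $D$ is infinitely differentiable, the supremum is unchanged if $v$ is required to be Gaussian with an infinitely differentiable covariance.* Polynomials are dense in $C^p$, so $\phi$ may be taken to be a polynomial. Then $\tilde D$ and the covariance of $v_0$ are infinitely differentiable.

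**Proof of Theorem 3.1** (i) Let $v\in\mathcal V(D)$ have a $C^1$ frame, and put $\xi=e_p'+\kappa_pe_{p-1}$. Then $e'$ equals $Ae$ with $\xi$ added to its last coordinate. Differentiating $E[ee^T]=I$ shows that $\langle\xi(u),e_k(u)\rangle=0$ for all $k\le p$. Define

$$X(u)=\sum_k\Phi_{k0}(u,s)e_k(u),\qquad Y(u)=\sum_k\Phi_{k0}(u,t)e_k(u).$$

Since $A$ is skew-symmetric, $X'=f\xi$ and $Y'=g\xi$. Moreover $X(s)=e_0(s)$, $Y(t)=e_0(t)$, $\langle X(s),Y(s)\rangle=\rho_p(s,t)$ and $\langle X(u),\xi(u)\rangle=0$. Therefore

$$\begin{aligned}\rho(s,t)-\rho_p(s,t)&=\int_s^tg(u')\,\langle X(s)-X(u'),\xi(u')\rangle\,du'\\&=\frac12\int_s^t\!\!\int_s^tG(u,u')\,\langle\xi(u),\xi(u')\rangle\,du\,du'.\end{aligned} \tag{A.3}$$

If $G$ is positive semidefinite, the right side is nonnegative, because a product of positive semidefinite kernels is positive semidefinite. By (R1), $\rho_p$ is then a lower bound for $\mathcal I_p$. By Theorem 2.1 it is attained.

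Conversely, let $\psi$ be continuous. Enlarge $A$ by one row and column, with $\kappa_{p+1}=\epsilon\psi$, and solve $e'=Ae$ from a standard normal vector. The first $p+1$ coordinates are orthonormal and satisfy (A.1), so they form the frame of a member of $\mathcal V(D)$. For this process $\xi=\epsilon\psi e_{p+1}$ and $e_{p+1}'=-\epsilon\psi e_p$. Hence (A.3) equals

$$\frac{\epsilon^2}2\iint G(u,u')\psi(u)\psi(u')\,du\,du'+O(\epsilon^3).$$

If $\rho_p$ is the lower endpoint, this double integral is nonnegative for every $\psi$. The upper endpoint is treated in the same way.

(ii) Put $w_p=0$, and let $(w_0,\ldots,w_{p-1})$ be a unit-norm solution of the system (2.2) of order $p-1$, which is the constant $\pm1$ when $p=1$. Then (A.1) holds. The maximum of $\{w_0(t)\pm w_0(s)\}^2$ over these solutions is $2\pm2\rho_{p-1}(s,t)$. So $V_\pm\ge2\pm2\rho_{p-1}(s,t)$, and (2.4) gives the claim.

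(iii) Put $x_k(u)=(-1)^k\Phi_{k0}(u,s)$. With $\kappa_{p+1}=0$,

$$x_k'=\kappa_kx_{k-1}-\kappa_{k+1}x_{k+1},\qquad 0\le k\le p.$$

Successive approximation gives $x_k(u)\sim\kappa_1(s)\cdots\kappa_k(s)(u-s)^k/k!$ as $u\downarrow s$. So all $x_k$ are positive just after $s$.

Suppose that $u_*\in(s,t)$ is the first time at which one of them vanishes. Since $x_p$ increases on $(s,u_*)$, there is a $k<p$ with $x_k(u_*)=0<x_{k+1}(u_*)$. On $(s,u_*)$ we have $x_{k+1}'\le\kappa_{k+1}x_k$ and $x_k'\ge-\kappa_{k+1}x_{k+1}$. Hence

$$\{\arctan(x_{k+1}/x_k)\}'\le\kappa_{k+1}.$$

This angle runs from $0$ to $\pi/2$. That contradicts $\int_s^{u_*}\kappa_{k+1}<\pi/2$.

Thus $(-1)^pf=x_p$ is positive and increasing on $(s,t)$. Reversing time shows that $g$ is positive and decreasing. The ratio $\tau=(-1)^pf/g$ is therefore positive and increasing, and

$$(-1)^{p+1}G(u,u')=g(u)g(u')\min\{\tau(u),\tau(u')\}$$

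is positive semidefinite. By (i), $\rho_p$ is the lower endpoint for odd $p$ and the upper endpoint for even $p$. The same result at order $p-1$, or the bound $\rho\le1$ if $p=1$, shows that $\rho_{p-1}$ bounds $\mathcal I_p$ from the other side. Part (ii) completes the proof. ∎

**Proof of Theorem 3.2** We use an exponentially weighted energy estimate in the manner of Davies (1992). Let $v,\tilde v\in\mathcal V(D)$ have frames $e,\tilde e$ and correlations $\rho,\tilde\rho$ at $(s,t)$. Put

$$x_k(u)=\langle e_k(u),e_0(s)\rangle,\qquad y_k(u)=\langle\tilde e_k(u),\tilde e_0(t)\rangle.$$

Both vectors satisfy (A.1) and have norm at most one. Also $x(s)=y(t)=(1,0,\ldots,0)^T$, $x_0(t)=\rho$ and $y_0(s)=\tilde\rho$. For any two solutions of (A.1) and $1\le r\le p$, telescoping gives

$$\Big(\sum_{k<r}x_ky_k\Big)'=\kappa_r(x_{r-1}y_r+x_ry_{r-1}). \tag{A.4}$$

Fix $\lambda>0$ and define $\omega_r=\exp[2\sum_{k=1}^r\operatorname{arsinh}\{\lambda/(2\bar\kappa_k)\}]$, with $\omega_0=1$. Then $\bar\kappa_r(\omega_r-\omega_{r-1})=\lambda(\omega_r\omega_{r-1})^{1/2}$. Put

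$$Q(x,y)=\sum_{k<p}(\omega_p-\omega_k)x_ky_k,\qquad \|x\|_\omega^2=\sum_{k\le p}\omega_kx_k^2 .$$

Multiply (A.4) by $\omega_r-\omega_{r-1}$, sum over $r$, and apply the Cauchy–Schwarz inequality. This yields

$$|Q(x,y)'|\le2\lambda\|x\|_\omega\|y\|_\omega\quad\text{on }[s,t]. \tag{A.5}$$

The function $E_x=\omega_p-Q(x,x)=\|x\|_\omega^2+\omega_p(1-|x|^2)$ equals $1$ at $s$. By (A.5) it satisfies $|E_x'|\le2\lambda E_x$. Hence $\|x(u)\|_\omega\le e^{\lambda(u-s)}$, and similarly $\|y(u)\|_\omega\le e^{\lambda(t-u)}$. The increment of $Q(x,y)$ over $[s,t]$ is $(\omega_p-1)(\rho-\tilde\rho)$. Integrating (A.5) therefore gives

$$|\mathcal I_p|\le\frac{2\lambda Le^{\lambda L}}{\omega_p-1}. \tag{A.6}$$

(i) Let $\lambda\to0$ in (A.6).

(ii) Take $\lambda=\sqrt{8\epsilon}\,\kappa_*$ and write $z=\lambda H_p$. Since $\operatorname{arsinh}a\ge a-a^3/6$ for $a\ge0$, we have $\log\omega_p\ge(1-\epsilon/3)z$. So (A.6) is at most $2ze^{-2\epsilon z/3}/(1-e^{-2z/3})$. The claim follows because $2\sqrt8/3>1$.

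(iii) For fixed $u$, the process can be represented as

$$v(u+d)=e^{-d^2/2}\sum_{k\ge0}Z_k\frac{d^k}{\sqrt{k!}}$$

with orthonormal $Z_k$. Its Taylor coefficients at $d=0$ are lower triangular in the $Z_k$, with diagonal entries $1/\sqrt{k!}$. Thus $e_k(u)=Z_k$ and $\kappa_k=\sqrt k$. The first limit now follows from (ii).

For $\phi=\gamma(r,\cdot)$ we obtain

$$|w(u)|^2=\sum_{k\le p}\langle e_k(u),v(r)\rangle^2=P\{\mathrm{Poisson}((r-u)^2)\le p\}.$$

Let $\zeta^2=P\{\mathrm{Poisson}(L^2/4)\le p\}$, which tends to zero when $L\ge(2+\epsilon)\sqrt p$. Every $u$ is at distance at least $L/2$ from $s$ or from $t$. Hence $\{\gamma(t,\cdot)\pm\gamma(s,\cdot)\}/(1+\zeta)\in\mathcal F(D)$, and

$$V_\pm\ge(2\pm2e^{-L^2/2})^2/(1+\zeta)^2\to4 .$$

The second limit follows from (2.4). ∎

**Proof of Theorem 4.1** (i) Take Gaussian errors and the process (A.2). Even when $v_0$ is revealed, the posterior variance of $v(t)$ is the ratio in (4.1). This proves the lower bound.

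For the upper bound, let $\mathcal B$ be the closure of $\{(\phi(t),\phi(t_1),\ldots,\phi(t_n)):\phi\in\mathcal F(D)\}$. It is compact, convex and symmetric. Let $x^*$ maximize

$$\Psi(x)=\frac{x_0^2}{1+\sum_{j\ge1}x_j^2/\sigma_j^2}$$

over $\mathcal B$, with $x_0^*>0$. Write $N$ for the denominator at $x^*$, and put

$$c_j=\frac{x_0^*x_j^*}{N\sigma_j^2},\qquad \ell(x)=x_0-\sum_{j\ge1}c_jx_j. \tag{A.7}$$

The gradient of $\Psi$ at $x^*$ is a positive multiple of $\ell$. By convexity and symmetry, $|\ell(x)|\le\ell(x^*)=x_0^*/N$ on $\mathcal B$. By Theorem 2.2, the maximum risk of $\sum_jc_jr_j$ is

$$\frac{x_0^{*2}}{N^2}+\sum_jc_j^2\sigma_j^2=\frac{x_0^{*2}}{N^2}+\frac{x_0^{*2}(N-1)}{N^2}=\Psi(x^*).$$

(ii) For $p=1$, the class $\mathcal F(D)$ consists of the $\phi=\delta w_0$ with $w_0^2+(w_0'/\kappa_1)^2\le1$. Thus $\arcsin w_0$ is 1-Lipschitz in the variable $\theta(t,\cdot)$. If $w_0(t)=\sin h$ with $0<h\le\pi/2$, then

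$$|w_0(t_j)|\ge\sin\{(h-\theta_j)_+\}.$$

Equality at all the $t_j$ is attained in $\mathcal B$. To see this, mollify the 1-Lipschitz function $(h-|\theta|)_+$ and take its sine.

Put $q=\cot h$, $a_j=\delta^2(t_j)/\sigma_j^2$, and define $K_j$ from $q$ as in the theorem. At this point of $\mathcal B$ we have $x_j/x_0=K_jz_j$ and

$$\frac{\delta^2(t)}{\Psi}=1+q^2+\sum_{\theta_j<\pi/2}a_j(\cos\theta_j-q\sin\theta_j)_+^2 .$$

The right side is differentiable and strictly convex in $q\ge0$, and its derivative at zero is nonpositive. Its minimizer is therefore the unique solution of (4.2). Multiplying (4.2) by $q$ gives $q^2=\sum_ja_jK_j(1-K_j)\cos^2\theta_j$. So the minimum equals $1+\sum_ja_jK_j\cos^2\theta_j$, which gives the formula for $\mathcal R(t)$. Finally, (A.7) becomes $c_j=\mathcal R(t)K_jz_j/\sigma_j^2$. ∎

**Proof of Theorem 5.1** (i) Put $\mu(x,d)=\gamma(x,x+d)+\eta(x)\eta(x+d)$. Each entry of $D(x)+J\eta(x)J\eta(x)^T$ is a fixed linear combination of the derivatives $\partial_x^a\partial_d^b\mu(x,0)$ with $a+b\le2p$.

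Choose bounded functions $\psi_a$, supported on $[0,1]$, with $\int\psi_a(z)z^l\,dz=a!\,1\{l=a\}$ for $0\le a,l\le2p$. With $h=1/\log m$, estimate these derivatives by

$$\frac1{mh^{a+1}\Delta^b}\sum_{i=1}^m\psi_a\Big(\frac{U_i-x}h\Big)\psi_b(W_i)\,y_i(t_{i1})\,y_i(t_{i2}).$$

Taylor's formula in each variable shows that the bias is $O(h+\Delta)$, uniformly in $x\in[s,t]$. The variance is $O\{(mh^{4p+1}\Delta^{4p})^{-1}\}$, which is polynomially small in $m$. Estimate $J\eta$ in the same way from the $y_i(t_{i1})$.

Compute the resulting symmetric estimate $\hat D$ on a grid of mesh of order $h$, and interpolate linearly. Chebyshev's inequality and a union bound give $\sup_{[s,t]}\|\hat D-D\|=O_p(h)$.

The suprema in (2.4) depend only on $D$ over $[s,t]$. Indeed, a solution of (A.1) on $[s,t]$ extends to $\mathcal T$ through $w'=Aw$, which preserves its norm. Define $\hat V_\pm$ by (2.4) on $[s,t]$, with $\hat D$ in place of $D$. If $\hat D$ is not positive definite, report $[-1,1]$. When $(1-\epsilon)D\le\hat D\le(1+\epsilon)D$, the classes on $[s,t]$ satisfy

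$$\sqrt{1-\epsilon}\,\mathcal F(D)\subset\mathcal F(\hat D)\subset\sqrt{1+\epsilon}\,\mathcal F(D).$$

Since $|\phi|\le\delta$ on $\mathcal F(D)$, it follows that $\hat V_\pm=V_\pm+O_p(h)$. Widening the estimated interval by $h^{1/2}$ on each side proves (i).

(ii) Let $x$ be interior to $\mathcal I_p(s,t)$. By (R2) and independent sums, some Gaussian member of $\mathcal V(D)$ has an infinitely differentiable covariance $\tilde\gamma$ and correlation $x$ at $(s,t)$. Put

$$c_{jk}(u)=\partial_1^j\partial_2^k(\gamma-\tilde\gamma)(u,u).$$

Then $c_{jk}=c_{kj}$, $c_{jk}'=c_{j+1,k}+c_{j,k+1}$, and $c_{ll}=0$ for $l\le p$.

Suppose that all $c_{jk}$ with $j+k=r-1$ vanish. Then those with $j+k=r$ are equal up to alternating signs. If $r=2l\le2p$, they vanish because $c_{ll}=0$. If $r=2l+1$, they vanish because $c_{l,l+1}=c_{l+1,l}=-c_{l,l+1}$. By induction, all of them vanish up to order $2p+1$. Hence $\gamma-\tilde\gamma=O(\Delta^{2p+2})$ at any two visits of one subject.

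Keep $\eta$ and $\sigma^2$ the same in the two models. Given the design, each subject's responses are Gaussian vectors of bounded dimension with a common mean. The eigenvalues of their covariance matrices are at least $\min\sigma^2>0$. The Kullback–Leibler divergence between the two samples is therefore $O(m\Delta^{4p+4})\to0$. By Pinsker's inequality, $P\{x\in\tilde{\mathcal I}_m\}$ differs by $o(1)$ between the two models. Under the second model it is the coverage probability, which proves (ii). ∎
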